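\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remk}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Global Optimality of Newtonized K-SVD: $O(K^2)$ Atoms Recover $K$ Frequencies Without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a global optimality theorem for line spectral estimation by Newton refinement and single-atom replacement, the two operations behind Newtonized orthogonal matching pursuit and cubic NK-SVD. Suppose that $K$ sinusoids with arbitrary frequencies and complex gains, observed in one or several snapshots, are fitted by least squares with $R\ge CK^2$ sinusoids, where $C$ is an absolute constant. Then every second-order critical point with distinct frequencies is either an exact fit or can be improved by replacing one atom. The replacement reduces the cost by a factor $1-c/K^2$. There is no condition on separation, dynamic range or initialization, and $R$ does not grow with the number of samples. Without replacement, spurious local minima exist for every $R$, even when $K=1$. The proof rests on a repulsion principle: at a second-order critical point with nonzero residual, all but $20K$ of the fitted frequencies are more than $1.1$ Rayleigh lengths apart. The theorem extends to a compact parameter space that includes colliding atoms. This yields a cubic Newton algorithm that reaches the true frequencies from every starting point, with no boundedness assumption. For noisy data its limiting residual is at most a multiple of the noise norm, uniformly over all frequencies and gains.
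\end{abstract}

\begin{keyword}
Line spectral estimation\sep parametric dictionary learning\sep optimization landscape\sep cubic Newton method\sep overparameterization
\end{keyword}

\end{frontmatter}

\section{Introduction}

Line spectral estimation (LSE) asks for the frequencies of a few superimposed sinusoids, and it underlies direction finding and channel estimation. In white Gaussian noise, maximum likelihood leads to a nonlinear least-squares problem with many local minima.

Several methods avoid this problem. Prony's method is exact for noiseless data, and sparse Fourier interpolation \cite{ckps} reconstructs noisy signals without a frequency gap. Convex relaxation \cite{cfg} and Gradient-MUSIC \cite{gmusic} have strong guarantees for separated frequencies. These results do not say what descent on the least-squares cost will find.

Many practical algorithms do descend on that cost. RELAX \cite{relax} re-estimates one sinusoid at a time, and Newtonized orthogonal matching pursuit (NOMP) \cite{nomp} combines a grid search with Newton steps. Liu and Xia \cite{nksvd} cast LSE as dictionary learning. Their cubic NK-SVD algorithm starts with many more atoms than sources, re-estimates each atom as in K-SVD \cite{ksvd}, and refines it by the cubic Newton method \cite{np}. They report good recovery of closely spaced frequencies, which they attribute to interaction among the atoms. They also prove that limit points of the refinement are critical, provided that the iterates stay bounded. Whether the limit has anything to do with the true frequencies is left open.

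Existing recovery theorems for least-squares descent describe a basin around a separated ground truth \cite{ta,fc,kalra}, or reach such a basin greedily \cite{han}. Extra atoms have been observed to help \cite{bta}. Provable benefits are known for a regularized convex program over measures solved with many particles \cite{chizat}, and for a covariance likelihood with at least as many atoms as sensors \cite{bw}. The classical unimodality results of system identification \cite{ss} concern infinite records and poles that move freely inside the unit disc. We know of no global landscape theorem for sinusoids with arbitrary frequencies and complex gains in which the number of atoms depends on $K$ alone.

This paper proves such a theorem.
\begin{quote}
\emph{Fit $K$ noiseless sinusoids with $R\ge CK^2$ atoms of distinct frequencies. If the fit is a second-order critical point of the least-squares cost and no change of a single atom improves it, then the fit is exact.}
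\end{quote}
The precise statements, which allow noise, are Theorem~\ref{thm:main} and Corollary~\ref{cor:original}. Theorem~\ref{thm:alg} turns them into global convergence of an algorithm. The proof identifies the interaction among the atoms: second-order optimality pushes almost all of them apart, however close the true frequencies are. Most of the separated atoms then carry little energy, while the residual must have a tall spectral peak. Moving a weak atom to that peak lowers the cost.

We write $\ip{A}{B}=\operatorname{tr}(B^HA)$ and $\|A\|=\ip{A}{A}^{1/2}$ for vectors and matrices alike. Distances between angles are taken modulo $2\pi$. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:convergence} contains the main results. Section~\ref{sec:example} shows that replacement is necessary, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

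\section{Problem Formulation}\label{sec:problem}

Let $a(\theta)=N^{-1/2}[1,e^{\ii\theta},\dots,e^{\ii(N-1)\theta}]^T$. We observe $T\ge1$ snapshots
\[
Y=Y_0+E\in\mathbb C^{N\times T},\qquad Y_0=\sum_{k=1}^K a(\theta_k^*)s_k .
\]
The frequencies $\theta_k^*$ are distinct, the rows $s_k\in\mathbb C^{1\times T}$ are nonzero, and $E$ is arbitrary. Fitting a dictionary of $R<N$ atoms means minimizing
\begin{equation}\label{eq:H}
H(\theta,X)=\Big\|Y-\sum_{j=1}^R a(\theta_j)x_j\Big\|^2,
\end{equation}
where $x_j$ is the $j$-th row of $X$.

Along a descent sequence for $H$, frequencies may collide while their gains diverge. To include such limits, we eliminate $X$ \cite{gp} and describe the frequencies by a conjugate symmetric polynomial, as in \cite{bm,mode}.

Let $\cP_n$ be the space of complex polynomials of degree less than $n$, with $\cP_n=\{0\}$ for $n\le0$. We identify $v\in\mathbb C^N$ with $v(z)=\sum_{t=0}^{N-1}v_tz^t\in\cP_N$, and a matrix with a row of such polynomials. The inner product is then that of $L^2$ on the unit circle $z=e^{\ii\omega}$ with measure $d\omega/2\pi$, and $a(\theta)^Hv=N^{-1/2}v(e^{-\ii\theta})$. A matrix is said to lie in a subspace if its columns do.

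Let $F\neq0$ be a polynomial with an assigned \emph{formal degree} $n\ge\deg F$. Formal degrees add under multiplication. Put
\[
U_F=F\,\cP_{N-n},\qquad V_F=\cP_N\ominus U_F,
\]
and let $\Pi_F$ be the orthogonal projector onto $U_F$. Three facts follow directly from these definitions.
\begin{itemize}
\item[(V1)] $V_F+V_G\subset V_{FG}$, and $a(\theta)\in V_F$ if $F(e^{-\ii\theta})=0$.
\item[(V2)] If $F=G\prod_j(z-e^{-\ii\theta_j})$, the $e^{-\ii\theta_j}$ are simple roots of $F$, and $n\le N$, then $V_F$ is the direct sum of $V_G$ and the lines spanned by the $a(\theta_j)$.
\item[(V3)] Any $L$ consecutive entries of a vector in $V_F$ form a vector in $\cP_L\ominus F\cP_{L-n}$, a space of dimension at most $n$.
\end{itemize}

Let $\cS_n$ be the real space of polynomials $Q$ of formal degree $n$ for which $e^{-\ii n\omega/2}Q(e^{\ii\omega})$ is real. It has dimension $n+1$. The roots of $Q\in\cS_n$ lie on the circle or form pairs $\zeta,1/\bar\zeta$, where missing degrees count as roots at infinity. In particular, a simple root on the circle stays on the circle under small perturbations within $\cS_n$. Set
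\[
\ell_\theta(z)=\ii(e^{\ii\theta/2}z-e^{-\ii\theta/2})\in\cS_1,\qquad q=\prod_{k=1}^K\ell_{\theta_k^*},
\]
so that $Y_0\in V_q$. Our cost is
\begin{equation}\label{eq:J}
J(Q)=\|r\|^2,\qquad r=\Pi_QY,\qquad Q\in\cS_R\setminus\{0\}.
\end{equation}
It is invariant under scaling of $Q$. It is also smooth, because multiplication by $Q$ is injective.

If $\theta_1,\dots,\theta_R$ are distinct, then $J(\prod_j\ell_{\theta_j})=\min_XH(\theta,X)$. Near such a point, the frequencies and a real scale factor are smooth coordinates on $\cS_R$. Thus \eqref{eq:J} extends \eqref{eq:H} to the whole unit sphere of $\cS_R$. In the extension, two atoms that collide may leave the circle as a reciprocal pair.

A point is \emph{second-order critical} if the gradient vanishes there and the Hessian is positive semidefinite. We call $\theta_j$ a \emph{simple frequency} of $Q$ if $e^{-\ii\theta_j}$ is a simple root of $Q$. Its \emph{gain} $x_j$ is the coefficient of $a(\theta_j)$ in the fitted signal $Y-r\in V_Q$, as defined by (V2). The height of the residual spectrum is
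\[
M=M(r)=\max_\theta\|a(\theta)^Hr\|=N^{-1/2}\max_{|z|=1}\|r(z)\|.
\]
A simple frequency is \emph{weak} if $\|x_j\|<M/5$.

\section{The Algorithm}\label{sec:algorithm}

The algorithm alternates two stages modeled on those of \cite{nksvd}. The main change is that the cubic Newton step acts on all atoms jointly, through $Q$.

\textit{Cubic Newton refinement stage}: Let $\sigma>0$ bound the third derivative of $J$ on the unit sphere. By homogeneity it also bounds that derivative outside the unit ball. For $\|Q\|=1$, the step is
\begin{equation}\label{eq:cubic}
h\in\arg\min_{h\in\cS_R,\ h\perp Q}\ \nabla J(Q)[h]+\tfrac12\nabla^2J(Q)[h,h]+\tfrac{\sigma}{6}\|h\|^3 .
\end{equation}

\textit{Coarse estimation stage}: Let $\Omega$ be the uniform grid of $4N$ frequencies. To re-estimate a simple frequency $\theta_j$, put
\begin{equation}\label{eq:coarse}
Z=r+a(\theta_j)x_j,\qquad
\theta'\in\arg\max_{\theta\in\Omega}\|a(\theta)^HZ\|,\qquad
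Q'=Q\,\ell_{\theta'}/\ell_{\theta_j}.
\end{equation}
For $T=1$ this is the coarse estimate of \cite{nksvd}. For $T>1$ we correlate with $Z$ itself instead of its leading singular vector.

\begin{lem}\label{lem:swap}
If $\theta_j$ is weak, then
\[
J(Q')\le\|Z-a(\theta')a(\theta')^HZ\|^2\le J(Q)-M^2/9 .
\]
\end{lem}

\begin{proof}
The first inequality holds because $Y-Z$ and $a(\theta')$ lie in $V_{Q'}$. Apply Bernstein's inequality to $e^{\ii(N-1)\theta/2}a(\theta)^Hr$. It shows that $\widetilde M=\max_{\theta\in\Omega}\|a(\theta)^Hr\|\ge(1-\pi/8)M>0.6M$. Since $a(\theta_j)^Hr=0$, the middle term is at most
\[
\|r\|^2+\|x_j\|^2-(\widetilde M-\|x_j\|)^2
=J(Q)-\widetilde M(\widetilde M-2\|x_j\|)\le J(Q)-0.12M^2.\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\caption{Joint cubic Newton refinement with atom replacement}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $Y$, $R$, $\sigma$, and any $Q^0\in\cS_R$ with $\|Q^0\|=1$.
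\FOR{$\nu=0,1,2,\dots$}
\STATE Compute the step $h^\nu$ at $Q^\nu$ by \eqref{eq:cubic}, and set $Q=Q^\nu+h^\nu$.
\IF{$Q$ has a simple frequency}
\STATE Apply \eqref{eq:coarse} to a simple frequency with the smallest $\|x_j\|$.
\STATE If $J(Q')<J(Q)$, set $Q=Q'$.
\ENDIF
\STATE Set $Q^{\nu+1}=Q/\|Q\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence}\label{sec:convergence}

The analysis uses one assumption.

\begin{assum}\label{assum}
$CK^2\le R<N$, where $C\ge1000$ is the absolute constant chosen in the proof of Lemma~\ref{lem:weak}.
\end{assum}

We first vary $Q$ in directions that leave its values at the true frequencies unchanged. These directions have codimension only $K$, and along them the true gains drop out of the cost.

\begin{lem}\label{lem:variation}
Let $P\in q\,\cS_{R-K}$. For small real $\varepsilon$, $J(Q+\varepsilon P)$ equals
\begin{equation}\label{eq:Psi}
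\Psi(\varepsilon)=\max_{G\in\cP_{N-R}^{1\times T}}
\Big\{2\Re\ip{QG}{r}+2\varepsilon\Re\ip{PG}{E}-\|(Q+\varepsilon P)G\|^2\Big\}.
\end{equation}
If $E=0$, then for any $r\in U_Q$ and any $P\in\cS_R$, with $m=P/Q$,
\begin{equation}\label{eq:expansion}
\Psi(\varepsilon)=\|r\|^2-2\varepsilon\ip{mr}{r}
+\varepsilon^2\big(4\|\Pi_Q(mr)\|^2-\|mr\|^2\big)+O(\varepsilon^3).
\end{equation}
\end{lem}

\begin{proof}
We have $J(Q+\varepsilon P)=\max\{2\Re\ip{u}{Y}-\|u\|^2:u\in U_{Q+\varepsilon P}\}$. Since $PG\in U_q$ is orthogonal to $Y_0$, and $\ip{QG}{Y}=\ip{QG}{r}$, this gives \eqref{eq:Psi}.

The function $m$ is real on the circle, and multiplication by $m$ maps $U_Q$ into $\cP_N$. For $E=0$ and $QG=r+u$, the expression in braces is
\[
\|r\|^2-\|u\|^2-2\varepsilon\ip{m(r+u)}{r+u}-\varepsilon^2\|m(r+u)\|^2 .
\]
Its maximizer over $u\in U_Q$ is $-2\varepsilon\Pi_Q(mr)+O(\varepsilon^2)$. Substitution gives \eqref{eq:expansion}.
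\end{proof}

For noiseless data, a second-order critical point therefore satisfies
\begin{equation}\label{eq:conditions}
\ip{mr}{r}=0,\qquad \|\Pi_Q(mr)\|\ge\tfrac12\|mr\|
\qquad\text{for all } m\in(q/Q)\,\cS_{R-K}.
\end{equation}
Call $Q$ \emph{spread} if it has at least $R-20K$ simple frequencies whose pairwise distances exceed $2.2\pi/N$. This is an open condition on $Q\in\cS_R$. The next lemma is the repulsion principle.

\begin{lem}\label{lem:repulsion}
Let $K\le R<N$ and $N\ge100$. Let $q\in\cS_K$ have $K$ roots on the circle, counted with multiplicity. If \eqref{eq:conditions} holds for some nonzero $r\in U_Q$, then $Q$ is spread.
\end{lem}

\begin{proof}
See \ref{app:repulsion}.
\end{proof}

Because \eqref{eq:Psi} does not contain the true gains, repulsion survives noise uniformly over all signals.

\begin{lem}\label{lem:noise}
There is a number $\kappa\ge2$, depending only on $N$, such that under Assumption~\ref{assum} every second-order critical point of $J$ with $\|r\|>\kappa\|E\|$ is spread.
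\end{lem}

\begin{proof}
See \ref{app:noise}.
\end{proof}

The last lemma does not use criticality.

\begin{lem}\label{lem:weak}
Under Assumption~\ref{assum}, let $Q$ be spread and $\|r\|>2\|E\|$. Then $\|r\|\lesssim KM$, and $Q$ has a weak frequency.
\end{lem}

\begin{proof}
See \ref{app:weak}.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Under Assumption~\ref{assum}, every second-order critical point $Q$ of $J$ satisfies at least one of the following.

(i) $\|r\|\le\kappa\|E\|$.

(ii) $Q$ has a weak frequency, and applying \eqref{eq:coarse} to any weak frequency gives
\[
J(Q')\le\Big(1-\frac{c}{K^2}\Big)J(Q).
\]
\end{thm}

\begin{proof}
If (i) fails, then $Q$ is spread by Lemma~\ref{lem:noise}. Lemma~\ref{lem:weak} provides a weak frequency and the bound $J(Q)\lesssim K^2M^2$. Lemma~\ref{lem:swap} now gives (ii).
\end{proof}

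For the original cost, which involves only undamped sinusoids, the theorem reads as follows.

\begin{cor}\label{cor:original}
Under Assumption~\ref{assum}, let $(\theta,X)$ be a second-order critical point of $H$ with distinct frequencies. Suppose that no change of a single pair $(\theta_j,x_j)$ lowers $H$. Then
\[
H(\theta,X)\le\kappa^2\|E\|^2 .
\]
If $E=0$ and $N\ge R+K$, the pairs $(\theta_j,x_j)$ with $x_j\ne0$ are exactly the pairs $(\theta_k^*,s_k)$.
\end{cor}

\begin{proof}
Criticality makes $X$ the least-squares solution, which depends smoothly on $\theta$. Second-order criticality is preserved under composition with smooth maps, so $Q=\prod_j\ell_{\theta_j}$ is second-order critical for $J$. The middle term in Lemma~\ref{lem:swap} is a value of $H$ after a change of one pair. Hence $Q$ has no weak frequency, and Theorem~\ref{thm:main}(i) holds. The last assertion follows because any $N$ steering vectors with distinct frequencies are linearly independent.
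\end{proof}

\begin{thm}\label{thm:alg}
Under Assumption~\ref{assum}, for every starting point, Algorithm~\ref{alg} satisfies
\[
\lim_{\nu\to\infty}J(Q^\nu)\le\kappa^2\|E\|^2 .
\]
If $E=0$, the fitted signals converge to $Y_0$. If also $N\ge R+K$, then for each $k$ the distance from $e^{-\ii\theta_k^*}$ to the nearest root of $Q^\nu$ tends to zero.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:np} to $h\mapsto J(Q^\nu+h)$ on the orthogonal complement of $Q^\nu$. It gives $J(Q^{\nu+1})\le J(Q^\nu)-\sigma\|h^\nu\|^3/12$. Hence $J(Q^\nu)$ converges and $h^\nu\to0$.

The unit sphere is compact, so the sequence has a limit point $\bar Q$. The other two assertions of Lemma~\ref{lem:np} show that the gradient at $\bar Q$ vanishes on $\bar Q^\perp$ and that the Hessian is positive semidefinite there. By homogeneity, $\bar Q$ is second-order critical.

Suppose that $J(\bar Q)>\kappa^2\|E\|^2$. Then $\bar Q$ has a weak frequency by Theorem~\ref{thm:main}. Simple frequencies, their gains and $M$ vary continuously with $Q$. So infinitely many of the points $Q^\nu+h^\nu$ have a weak frequency, with $M$ bounded away from zero. At each of them the algorithm selects a weak frequency, and Lemma~\ref{lem:swap} lowers $J$ by a fixed amount. This contradicts $J\ge0$.

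Now let $E=0$. Then $J(Q^\nu)\to0$, so the fitted signals converge to $Y_0$, and $Y_0\in V_{\bar Q}$ for every limit point. If $N\ge R+K$, the polynomial $\bar Q\prod_{l\ne k}\ell_{\theta_l^*}$ lies in $U_{\bar Q}$ and is orthogonal to every column of $Y_0$. As $s_k\neq0$, this forces $\bar Q(e^{-\ii\theta_k^*})=0$. Continuity of roots completes the proof.
\end{proof}

\begin{remk}
(i) Suppose that refinement is run to a second-order critical point before each replacement. By Theorem~\ref{thm:main}, $O(K^2\log(1/\epsilon))$ replacements bring the residual norm down to $\max\{\kappa\|E\|,\epsilon\|Y\|\}$. This count does not depend on $N$, $T$, the separation or the gains. We do not bound the number of Newton steps.

(ii) Only an upper bound on $K$ is needed to choose $R$. Since $E$ is arbitrary, $\|E\|$ may be replaced throughout by the infimum of the errors of all $K$-sinusoid fits to $Y$.

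(iii) The constant $\kappa$ comes from compactness and is not explicit. However, a computed $Q$ can be checked: if it is spread and has no weak frequency, then Lemma~\ref{lem:weak} certifies $\|r\|\le2\|E\|$.
\end{remk}

\section{Necessity of the Coarse Estimation Stage}\label{sec:example}

Extra atoms alone do not remove the spurious minima.

\begin{prop}
Let $Y=a(0)$ and fix $R\ge1$. For all large $N$, both $H$ and $J$ have a local minimum with $R$ distinct frequencies and value $1-O(N^{-2})$, where the implied constant depends on $R$.
\end{prop}

\begin{proof}
Fix distinct $\alpha_1,\dots,\alpha_R\in(0,2\pi)$. For $u\in[0,\pi]^R$, put
\[
\theta_j=\frac{2\pi}{N}\Big\lfloor\frac{N\alpha_j}{2\pi}\Big\rfloor+\frac{2u_j}{N}.
\]
The Gram matrix of the $a(\theta_j)$ is $I+O(1/N)$, and $N^2|a(\theta_j)^HY|^2=\sin^2u_j/\sin^2(\theta_j/2)$. Therefore
\[
N^2\Big(1-\min_XH(\theta,X)\Big)\longrightarrow\sum_{j=1}^R\frac{\sin^2u_j}{\sin^2(\alpha_j/2)}
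\]
uniformly in $u$. The limit attains its maximum only at the center of the cube. For large $N$, the minimum of the cost over the cube is thus attained in the interior and is a local minimum.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With $O(K^2)$ atoms, each spurious second-order critical point of the noiseless sinusoidal least-squares cost contains a weak atom, and one coarse estimation step makes definite progress from it. Cubic Newton refinement with atom replacement therefore converges globally, for arbitrarily close frequencies.

The result has clear limits. Our value of $C$ is far too large for practical arrays, and we do not know whether $K^2$ can be lowered to $K$. We have no explicit bound on $\kappa$. The proof uses $N$ consecutive samples, so it does not cover a general sensing matrix. It also uses the joint Hessian, so it does not cover every fixed point of the purely coordinatewise iteration in \cite{nksvd}.

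\appendix

\section{Convergence Analysis}

\subsection{Basic Properties}

We use two published results.

\begin{lem}[\cite{np}]\label{lem:np}
Let $\phi$ be a function on a Euclidean space with a $\sigma$-Lipschitz Hessian. Let $h$ be a global minimizer of $\nabla\phi(0)[h]+\frac12\nabla^2\phi(0)[h,h]+\frac\sigma6\|h\|^3$. Then $\phi(h)\le\phi(0)-\frac{\sigma}{12}\|h\|^3$, and
\[
\nabla\phi(0)+\nabla^2\phi(0)h+\tfrac\sigma2\|h\|h=0,\qquad
\nabla^2\phi(0)+\tfrac\sigma2\|h\|I\succeq0 .
\]
\end{lem}

\begin{lem}[\cite{mv}]\label{lem:sieve}
If the angles $\theta_j$ have pairwise distances at least $\delta$, then for all matrices $B_j$ of equal size and all $n\ge1$,
\[
\bigg|\sum_{s=0}^{n-1}\Big\|\sum_je^{\ii s\theta_j}B_j\Big\|^2-n\sum_j\|B_j\|^2\bigg|
\le\frac{2\pi}{\delta}\sum_j\|B_j\|^2 .
\]
\end{lem}

The matrix form of this large sieve inequality follows from the scalar form by summing over entries.

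\subsection{Proof of Lemma~\ref{lem:repulsion}}\label{app:repulsion}

Step 1 adapts the classical argument that locates the zeros of orthogonal polynomials. Step 4 is a stability version of the discrete Wirtinger inequality \cite{ftt}.

\begin{proof}
Write $q=Q_0q_1$ and $Q=Q_0Q_1$, where $Q_0\in\cS_{k_0}$ is the greatest common divisor of $q$ and $Q$. Put $k=K-k_0$. Then $q_1\in\cS_k$ and $Q_1\in\cS_{R-k_0}$ have no common root.

Let $\mathcal A$ be the real algebra of rational functions that are real on the circle and finite at the roots of $q_1$. Let $\cI$ be the ideal of those that vanish at the roots of $q_1$ with at least the same multiplicities. It has codimension at most $k$. Let
\[
\cM=\{P/Q_1:P\in\cS_{R-k_0}\}\subset\mathcal A .
\]
For $m\in\cM$ we have $mr\in\cP_N$, and the functions $m$ in \eqref{eq:conditions} are exactly those of $\cM\cap\cI$.

\medskip\noindent\textit{Step 1: Most roots are simple and lie on the circle.}
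Collect the reciprocal pairs and the even parts of the multiplicities on the circle. This gives
\[
Q_1=Q_2FF^*,\qquad F^*(z)=z^b\,\overline{F(1/\bar z)},
\]
where $F$ has degree $b$ and $Q_2\in\cS_{R-k_0-2b}$ has $R-k_0-2b$ distinct roots on the circle. If $b\ge k$, the function
\[
m=\frac{z^{b-k}q_1^2}{FF^*}
\]
belongs to $\cM\cap\cI$. On the circle it equals $|q_1|^2/|F|^2$, so $\ip{mr}{r}>0$, contrary to \eqref{eq:conditions}. Hence $b<k$.

Discard the roots of $Q_2$ that are also roots of $Q_0F$. At least $R-2k_0-3b\ge R-3K$ roots $z_j=e^{\ii\varphi_j}$ remain, and each is a simple root of $Q$.

\medskip\noindent\textit{Step 2: The first-order condition diagonalizes $\|mr\|^2$.}
Put
\[
c_j=\ii\,\frac{z+z_j}{z-z_j}=\cot\frac{\omega-\varphi_j}{2}.
\]
The functions $1$, $c_j$ and $c_jc_l$ with $j\ne l$ belong to $\cM$.

The functional $m\mapsto\ip{mr}{r}$ on $\cM$ vanishes on $\cM\cap\cI$. It therefore extends to a real linear functional $\gamma$ on $\mathcal A$ that vanishes on $\cI$. Define
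\[
\Delta_j=\|c_jr\|^2-\gamma(c_j^2).
\]
Suppose that $m=\delta_0+\sum_j\delta_jc_j$ lies in $\cI$, with real coefficients. Then $m_1=m^2-\sum_j\delta_j^2c_j^2$ lies in $\cM$, and $\gamma(m^2)=0$. The equality $\ip{m_1r}{r}=\gamma(m_1)$ now reads
\begin{equation}\label{eq:diagonal}
\|mr\|^2=\sum_j\Delta_j\delta_j^2 .
\end{equation}

At most $k$ of the $\Delta_j$ are nonpositive. Otherwise a nonzero combination of the corresponding $c_j$ would lie in $\cI$, and \eqref{eq:diagonal} would give $\|mr\|^2\le0$. Discard these indices, and let $I_+$ be the set of the others.

The subspace
\[
W=\Big\{(\sqrt{\Delta_j}\,\delta_j)_{j\in I_+}:\ \sum_{j\in I_+}\delta_jc_j\in\cI\Big\}\subset\mathbb R^{I_+}
\]
has codimension at most $k$. Let $\lambda_j$ be the squared distance from the $j$-th coordinate vector to $W$. Then $\sum_j\lambda_j\le k$. Call $j\in I_+$ \emph{good} if $\lambda_j\le1/16$. There are at least $R-3K-k-16k\ge R-20K$ good indices. It remains to show that their roots are separated.

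\medskip\noindent\textit{Step 3: Two close good roots produce a slowly varying vector.}
Suppose that the roots with good indices $j_1\neq j_2$ are at distance at most $2.2\pi/N$. After a rotation of the circle, their angles are $\pm\eta$, with $0<\eta\le1.1\pi/N$.

Take a small $\alpha$ such that $e^{\ii\alpha}$ is not a root of $qQ$. For $\xi\in\mathbb R^{I_+}$ supported on $\{j_1,j_2\}$, let $y$ be its orthogonal projection onto $W$. Let $m=\sum_j\delta_jc_j\in\cI$ be the function corresponding to $y$. Since $\xi$ ranges over a plane, we can choose $\xi\ne0$ with $m(e^{\ii\alpha})=0$.

We have $\|\xi-y\|^2\le(\lambda_{j_1}+\lambda_{j_2})\|\xi\|^2\le\|\xi\|^2/8$, so $\|y\|^2\ge\frac78\|\xi\|^2$. As $\|y\|^2=\ip{y}{\xi}$, the Cauchy--Schwarz inequality gives
\[
y_{j_1}^2+y_{j_2}^2\ge\|y\|^4/\|\xi\|^2\ge\tfrac78\|y\|^2>0 .
\]

The function $\tilde m=m\cot\frac{\omega-\alpha}{2}$ lies in $\cI$ and has no pole at $e^{\ii\alpha}$. Comparing residues shows that
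\[
\tilde m=\tilde\delta_0+\sum_{j\in I_+}\delta_j\cot\Big(\frac{\varphi_j-\alpha}{2}\Big)c_j
\]
for a real constant $\tilde\delta_0$. In particular $\tilde m\in\cM\cap\cI$. Applying \eqref{eq:diagonal} to both $m$ and $\tilde m$, we obtain
\[
\|\tilde mr\|^2=\sum_{j\in I_+}y_j^2\cot^2\frac{\varphi_j-\alpha}{2}
\ \ge\ \frac78\cot^2\Big(\frac{\eta+|\alpha|}{2}\Big)\|mr\|^2 .
\]

Write $mr=(z-e^{\ii\alpha})w$, with $w\ne0$ in $\cP_{N-1}$. Then $\tilde mr=\ii(z+e^{\ii\alpha})w$, and the second condition in \eqref{eq:conditions} applies to $\tilde m$. Normalize $w$ and let $\alpha\to0$ along a sequence on which $w$ converges. After rescaling the limit, we have $w\in\cP_{N-1}$ and $v=(1+z)w$ with
\begin{equation}\label{eq:slow}
\|v\|=1,\qquad \|(1-z)w\|^2\le\tfrac87\tan^2\tfrac\eta2,\qquad \|\Pi_Qv\|\ge\tfrac12 .
\end{equation}

\medskip\noindent\textit{Step 4: Such a vector is too close to $V_Q$.}
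Expand $w$ in the basis $\sin(l\pi(t+1)/N)$, $0\le t\le N-2$, where $1\le l\le N-1$. Multiplication by $1+z$ and by $1-z$ sends the $l$-th basis vector to
\[
2\cos\frac{l\pi}{2N}\,\sin\frac{l\pi(t+\frac12)}{N}
\qquad\text{and}\qquad
2\sin\frac{l\pi}{2N}\,\cos\frac{l\pi(t+\frac12)}{N},
\]
respectively, where now $0\le t\le N-1$. The sine vectors $\sin(l\pi(t+\frac12)/N)$ are mutually orthogonal with squared norm $N/2$, and so are the corresponding cosine vectors. Let $\psi_l$ be the normalized sine vectors. Then $v=\sum_l\psi_lv_l$ for some rows $v_l$, and
\[
\|(1-z)w\|^2=\sum_l\tan^2\Big(\frac{l\pi}{2N}\Big)\|v_l\|^2 .
\]

Put $\rho=1-\|v_1\|^2$ and $\tau=\tan(\eta/2)/\tan(\pi/2N)$. Since $\tan(l\pi/2N)\ge2\tan(\pi/2N)$ for $l\ge2$, \eqref{eq:slow} gives
\[
1+3\rho\le\tfrac87\tau^2 .
\]
As $N\ge100$, we have $\tau\le1.101$, and hence $\sqrt\rho<0.36$. Also $\tau\ge\sqrt{7/8}>0.9$, so $\eta\ge0.9\pi/N$ by convexity of the tangent. Thus $|\eta-\pi/N|\le0.1\pi/N$.

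With $t'=t-(N-1)/2$, the entries of $\psi_1$ are $\sqrt{2/N}\cos(\pi t'/N)$. The vector with entries $\sqrt{2/N}\cos(\eta t')$ lies in $V_Q$, because $e^{\pm\ii\eta}$ are roots of $Q$. Since $\sum_t(t')^2\le N^3/12$,
\[
\|\Pi_Q\psi_1\|\le\sqrt{\frac2N}\cdot\frac{0.1\pi}{N}\cdot\sqrt{\frac{N^3}{12}}<0.13 .
\]
Therefore $\|\Pi_Qv\|\le\|\Pi_Q\psi_1\|+\sqrt\rho<0.49$, which contradicts \eqref{eq:slow}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
Fix $N$ and suppose that no such $\kappa$ exists. Then there is a sequence of instances with second-order critical points $Q_\nu$ that are not spread, and with $\|E_\nu\|/\|r_\nu\|\to0$. Passing to a subsequence, we may fix $K$ and $R$. We scale the data and the polynomials so that $\|r_\nu\|=\|Q_\nu\|=\|q_\nu\|=1$.

The function $\Psi$ in \eqref{eq:Psi} depends on $r$ and $E$ only through the Gram matrix of their $2N$ rows. We may therefore replace $r_\nu$ and $E_\nu$ by matrices with exactly $2N$ columns and the same Gram matrix. This keeps $r_\nu\in U_{Q_\nu}$.

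Along a further subsequence, $(Q_\nu,q_\nu,r_\nu,E_\nu)\to(Q,q,r,0)$. Here $r\in U_Q$, $\|r\|=1$, and $q$ has $K$ roots on the circle, possibly repeated.

Fix $P_1\in\cS_{R-K}$. In the $\nu$-th instance, the direction $P=q_\nu P_1$ satisfies $\Psi'(0)=0$ and $\Psi''(0)\ge0$. Near $\varepsilon=0$, the function $\Psi$ is the maximum of a strictly concave quadratic, so it is smooth in $(\varepsilon,Q,P,r,E)$. Both relations thus pass to the limit, and \eqref{eq:expansion} shows that the limit satisfies \eqref{eq:conditions}. By Lemma~\ref{lem:repulsion}, $Q$ is spread. This is an open condition, so $Q_\nu$ is spread for large $\nu$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

The first step removes a few arbitrary exponentials by using short windows, in the spirit of spatial smoothing \cite{swk} and of Haraux's extension of Ingham's inequality \cite{haraux}.

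\begin{proof}
Let $\Lambda$ index at least $R-20K$ simple frequencies with pairwise distances above $2.2\pi/N$. For these frequencies, Lemma~\ref{lem:sieve} holds with $2\pi/\delta=10N/11$.

Put $d=r-E=Y_0-(Y-r)$. From $\|r-d\|<\|r\|/2$ we get
\begin{equation}\label{eq:d}
0<\|d\|\le\tfrac32\|r\|,\qquad
2\Re\ip{r}{d}\ge\tfrac34\|r\|^2+\|d\|^2\ge\sqrt3\,\|r\|\|d\| .
\end{equation}
By (V1) and (V2),
\[
d=f_0-\sum_{j\in\Lambda}a(\theta_j)x_j,
\]
where $f_0\in V_{F_0}$ and $F_0=qQ/\prod_{j\in\Lambda}\ell_{\theta_j}$ has formal degree at most $21K$.

\medskip\noindent\textit{Step 1: Most separated atoms have small total energy.}
Let $L=\lceil N/22\rceil$. By (V3), all blocks of $L$ consecutive rows of $f_0$ lie in one subspace of $\mathbb C^L$ of dimension at most $21K$. Let $\Pi$ be the projector onto its orthogonal complement, and let $b_j\in\mathbb C^L$ be the unit steering vector of frequency $\theta_j$.

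Let $d^{(s)}$ consist of rows $s,\dots,s+L-1$ of $d$. Then
\[
\Pi d^{(s)}=-\sqrt{L/N}\sum_{j\in\Lambda}e^{\ii s\theta_j}\,\Pi b_j\,x_j .
\]
There are $N-L+1\ge21N/22$ values of $s$, and each row of $d$ occurs in at most $L$ blocks. Lemma~\ref{lem:sieve} gives
\[
L\|d\|^2\ge\sum_s\|\Pi d^{(s)}\|^2
\ge\frac LN\cdot\frac N{22}\sum_{j\in\Lambda}\|\Pi b_j\|^2\|x_j\|^2 .
\]

By the same lemma, the Gram matrix of the $b_j$ has operator norm at most $1+10N/(11L)\le21$. Hence $\sum_j\|(I-\Pi)b_j\|^2\le21\cdot21K$. The set $\Lambda'=\{j\in\Lambda:\|\Pi b_j\|^2\ge\frac12\}$ therefore omits at most $882K$ elements of $\Lambda$, and
\begin{equation}\label{eq:energy}
|\Lambda'|\ge R-902K,\qquad
\sum_{j\in\Lambda'}\|x_j\|^2\le44\|d\|^2\le99\|r\|^2 .
\end{equation}

\medskip\noindent\textit{Step 2: The residual spectrum has a tall peak.}
Let $g=\sum_{j\in\Lambda'}a(\theta_j)x_j$. Lemma~\ref{lem:sieve} and \eqref{eq:energy} give $\|g\|^2\le\frac{21}{11}\cdot44\|d\|^2$. Thus $f=d+g$ satisfies $\|f\|\le11\|d\|$.

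Put $F=Q/\prod_{j\in\Lambda'}\ell_{\theta_j}$. Then $r\in U_F$ and $f\in V_{qF}$, and $qF$ has formal degree at most $903K$. Since $r\perp g$, Lemma~\ref{lem:filter} below and \eqref{eq:d} yield
\[
\tfrac{\sqrt3}{2}\|r\|\|d\|\le\Re\ip{r}{f}
\le\operatorname{dist}(r,U_{qF})\,\|f\|\lesssim KM\|d\| .
\]
So $\|r\|\le C_1KM$ for an absolute constant $C_1$.

By \eqref{eq:energy}, some $j\in\Lambda'$ satisfies
\[
\|x_j\|^2\le\frac{99\,C_1^2K^2}{R-902K}\,M^2 .
\]
With $C=1000+2500\,C_1^2$ in Assumption~\ref{assum}, the right side is less than $M^2/25$.
\end{proof}

\section{Inserting Zeros on the Unit Circle}

The following lemma says that a polynomial with a low spectral peak can be given new zeros on the circle at small cost, while keeping prescribed old zeros anywhere in the plane. The polynomial $h$ in its proof is of a classical kind \cite{lsv}. One-sided annihilating filters close to the identity are also used in adaptive denoising \cite{hjno}. The Blaschke factors below handle the roots off the circle.

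\begin{lem}\label{lem:filter}
Let all roots of $q$ lie on the circle, let $F\ne0$, and let $qF$ have formal degree $n\ge1$. Then every $r\in U_F$ satisfies
\[
\operatorname{dist}(r,U_{qF})\lesssim n\,M(r).
\]
\end{lem}

\begin{proof}
Write $\|v\|_\infty=\max_{|z|=1}\|v(z)\|$, so that $\|r\|_\infty=\sqrt N M$. If $N\le16n^2$, then $\|r\|\le\|r\|_\infty\le4nM$ and we are done. Assume $N>16n^2$. The spaces $U_F$ and $U_{qF}$ depend continuously on $F\neq0$. We may therefore assume that $F(0)\ne0$ and that the degree of $F$ equals its formal degree.

\medskip\noindent\textit{Step 1: A filter close to $1$.}
Let $l=\lfloor N/(4n)\rfloor$, so that $l\ge n$ and $l\ge N/(8n)$. Consider
\[
A(\omega)=1-\Big|\frac1{l+1}\sum_{t=0}^le^{\ii t\omega}\Big|^2 .
\]
For $|\omega|\le\pi$ we have $\min\{1,l^2\omega^2\}\lesssim A\le1$ and $1-A\le\pi^2/(l\omega)^2$. Hence $\int|\log A|\,d\omega\lesssim1/l$.

By the Fej\'er--Riesz theorem, $A=|h_0|^2$ for a polynomial $h_0$ of degree at most $l$ with no zeros in the open disc. Then $\log|h_0(0)|^2$ is the mean of $\log A$. So $h=h_0/h_0(0)$ satisfies
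\[
h(0)=1,\qquad h(1)=0,\qquad \log\|h\|_\infty\lesssim1/l .
\]

Taking products over the roots $\zeta$ of $qF$ with multiplicity, put
\[
p(z)=\prod_{|\zeta|\ge1}h(z/\zeta)\prod_{|\zeta|<1}h(\bar\zeta z).
\]
Then $\deg p\le N/4$ and $p(0)=1$. The maximum principle gives $\log\|p\|_\infty\lesssim n/l\le1$. Therefore
\begin{equation}\label{eq:p}
\|1-p\|^2=\|p\|^2-1\lesssim n/l\lesssim n^2/N .
\end{equation}

\medskip\noindent\textit{Step 2: An element of $U_{qF}$.}
Define
\[
B_1=\prod_{|\zeta|<1}\frac{z-\zeta}{1-\bar\zeta z},\qquad
B_2=\prod_{|\zeta|>1}\frac{z-\zeta}{1-\bar\zeta z},
\]
and put $p_1=p$ and $p_2(z)=\overline{p(1/\bar z)}$. Both $B_1$ and $B_2$ have modulus one on the circle. They involve only roots of $F$, so $r/B_1$ and $r/B_2$ lie in $\cP_N$. By construction, $B_1p_1$ and $B_2p_2$ are Laurent polynomials divisible by $qF$. Their exponents lie in $[0,N/4]$ and $[-N/4,0]$, respectively.

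Fix smooth compactly supported functions $\chi_1,\chi_2$ on $\mathbb R$ with $\chi_1+\chi_2=1$ on $[0,1]$. Choose them so that $\chi_1=0$ on $[2/3,\infty)$ and $\chi_2=0$ on $(-\infty,1/3]$. Let $X_\mu$ multiply the coefficient of $z^t$ by $\chi_\mu(t/N)$, for $\mu=1,2$. Then
\[
u=\sum_{\mu=1}^2B_\mu p_\mu\,X_\mu(r/B_\mu)
\]
has all its exponents in $[0,N)$ and is divisible by $qF$. Thus $u\in U_{qF}$.

\medskip\noindent\textit{Step 3: The error.}
Since $X_1r+X_2r=r$,
\begin{equation}\label{eq:error}
r-u=\sum_{\mu=1}^2B_\mu(1-p_\mu)X_\mu(r/B_\mu)
+\sum_{\mu=1}^2\big[X_\mu r-B_\mu X_\mu(r/B_\mu)\big].
\end{equation}
Write $\chi_\mu(x)=\int e^{\ii sx}\hat\chi_\mu(s)\,ds$, where $\hat\chi_\mu$ decays rapidly. Then
\[
X_\mu v(z)=\int v(ze^{\ii s/N})\hat\chi_\mu(s)\,ds,
\]
so $\|X_\mu v\|_\infty\lesssim\|v\|_\infty$. By \eqref{eq:p}, the first sum in \eqref{eq:error} has norm $\lesssim nN^{-1/2}\|r\|_\infty=nM$.

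The $\mu$-th bracket in \eqref{eq:error} equals
\[
\int r(ze^{\ii s/N})\Big(1-\frac{B_\mu(z)}{B_\mu(ze^{\ii s/N})}\Big)\hat\chi_\mu(s)\,ds .
\]
On the circle, $B_\mu=e^{\ii\beta(\omega)}$, where $\beta$ is monotone and changes by at most $2\pi n$ over a period. The mean of $|\beta(\omega+s/N)-\beta(\omega)|$ is thus at most $n|s|/N$. Using $|1-e^{\ii x}|^2\le2|x|$, we bound the norm of the bracket by
\[
\|r\|_\infty\int\sqrt{2n|s|/N}\,|\hat\chi_\mu(s)|\,ds\lesssim\sqrt n\,M .
\]
Hence $\|r-u\|\lesssim nM$.
\end{proof}

\end{document}
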